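# What Practical Muon Optimizes under Constant Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon is run with constant weight decay, constant momentum, and a Newton–Schulz polynomial that is not monotone. Existing theory identifies its target only after making the orthogonalization exact, sending the weight decay to zero, or tuning it to the norm of a minimizer. We identify the target of the unmodified algorithm for large matrices under isotropic Gaussian gradient noise. It is $f+\mathcal R$, where $f$ is the loss and $\mathcal R$ is an explicit strongly convex spectral regularizer, fixed before the run. The reason is that noise makes the mean update monotone, whatever the oscillations of the polynomial, while the gradient is at most $1/\sqrt3$ times the spectral detection threshold of the momentum noise. In this range we prove an $\mathcal O(T^{-1/4})$ stationarity rate for $f+\mathcal R$ with nonconvex $f$, up to a finite-size error. For convex $f$ we need no bound on the gradient or on the signal-to-noise ratio. If the minimizer of $f+\mathcal R$ satisfies two norm bounds, the last iterate approaches it linearly from any initialization, up to stepsize and finite-size errors. The constant $1/\sqrt3$ is sharp for our class of singular-value maps, at every aspect ratio.

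## 1 Introduction

Muon (Jordan et al., 2024) approximately orthogonalizes a momentum matrix with a few Newton–Schulz (NS) steps. At scale it is combined with decoupled weight decay (WD) of constant strength $\lambda$. With exact orthogonalization this combination is understood: it is a Frank–Wolfe method for minimizing $f$ subject to $\|W\|_{\rm op}\le1/\lambda$ (Pethick et al., 2025; Chen et al., 2025). That argument uses the fact that the polar factor is a subgradient of a convex function. The practical NS map has no such structure. Its singular-value map oscillates between about $0.68$ and $1.20$, and its input is divided by a data-dependent norm.

Wang et al. (2026) asked what Muon optimizes when practical NS and WD are combined. They write each momentum-free step as a preconditioned step on an objective whose regularizer changes at every iteration. They also prove an $\mathcal O(T^{-1/4})$ stationarity rate for $f$, with $\lambda=\mathcal O(T^{-1/4})$ and momentum $\beta=1-\Theta(T^{-1/2})$. In that regime WD is a perturbation that the descent term absorbs. For constant $\lambda$ the target cannot be $f$ in general, since the iterates stay in a fixed ball (see Apte, 2026).

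**Table 1.** Targets identified for Muon with WD. Our noise assumption is stronger than those of the other rows.

| Reference | NS | WD | Loss | Target |
|---|---|---|---|---|
| Pethick et al. (2025); Chen et al. (2025) | Exact | Constant | Nonconvex | $f$ on a spectral ball |
| Qian & Richtárik (2026) | Std./Pract. | Tuned to a minimizer's norm | Star-convex | $f$ |
| Wang et al. (2026) | Std./Pract. | $\mathcal O(T^{-1/4})$ | Nonconvex | $f$ |
| **Theorem 1** | Std./Pract. | Constant | Nonconvex, noise-dominated | $f+\mathcal R$ |
| **Theorem 2** | Std./Pract. | Constant | Convex, bounded solution | $f+\mathcal R$ |

Two questions remain.

*Q1) With $\lambda$ and $\beta$ held constant, is there a single function that practical Muon minimizes?*

*Q2) When does the nonmonotonicity of the polynomial matter?*

**Contributions.**

- We compute the mean Muon update under Gaussian noise, including the Frobenius normalization. The error is bounded in Frobenius norm, with no rank assumption (Lemma 2).
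- We show that the resulting response is increasing up to $1/\sqrt3$ of the detection threshold. This uses only the positivity of the singular-value map, and it produces the regularizer $\mathcal R$ (Proposition 1).
- We prove convergence for $f+\mathcal R$ with constant $\lambda$ and $\beta$, for nonconvex and for convex losses (Theorems 1 and 2). This answers Q1 in our noise model.
- We show that any larger constant admits a singular-value map and a loss for which the mean dynamics cycle (Theorem 3). This answers Q2 in the worst case over such maps.

**Outline.** Section 2 fixes the setting. Section 3 constructs the objective, Section 4 states the convergence results, and Section 5 proves them. Section 6 proves sharpness and Section 7 concludes. Appendix A discusses further related work, and Appendix B contains the remaining proofs.

## 2 Preliminaries

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$, where $2\le m\le n\le\kappa m$. If $\varphi(0)=0$ and $M=U\operatorname{diag}(\sigma_i)V^\top$ is an SVD, we write $\varphi[M]=U\operatorname{diag}(\varphi(\sigma_i))V^\top$. We extend $\varphi$ to an odd function when needed.

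### 2.1 Practical Muon algorithm

**Algorithm 1 (Muon).** Fix $W_0$, $\beta\in[0,1)$, $\lambda>0$, $\varepsilon>0$ and $\eta\in(0,1/\lambda]$. Set $B_{-1}=0$. Given stochastic gradients $G_t$, iterate
$$
\begin{aligned}
B_t&=\beta B_{t-1}+(1-\beta)G_t, & M_t&=\beta B_t+(1-\beta)G_t,\\
D_t&=q\big[M_t/\max\{\|M_t\|_F,\varepsilon\}\big], & W_{t+1}&=(1-\eta\lambda)W_t-\eta D_t .
\end{aligned}
$$

With $K$ NS steps, $q=q_K$ is the $K$-fold composition of $q_1(z)=zp(z^2)$. The practical and standard polynomials are
$$p(u)=3.4445-4.7750u+2.0315u^2,\qquad p(u)=\tfrac{15}8-\tfrac54u+\tfrac38u^2 .$$
We put $a=p(0)$. The practical polynomial with $K=5$ gives the algorithm of Wang et al. (2026).

**Definition 1 (Admissible map).** A map $q:[0,1]\to[0,\infty)$ is $(A,\Lambda)$-admissible if $q(0)=0$ and
$$q(z)\ge A\min\{1,\sqrt m\,z\},\qquad |q(z)-q(z')|\le\Lambda A\sqrt m\,|z-z'| ,$$
where $A>0$. We set $q(z)=q(1)$ for $z>1$.

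The scale $m^{-1/2}$ is that of a typical normalized singular value. Monotonicity is not required.

**Lemma 1 (NS maps are admissible).** *For both polynomials and every $K\ge1$, the map $q_K$ is admissible with*
$$A=0.6\min\{1,a^K/\sqrt m\},\qquad \Lambda=2\max\{1,a^K/\sqrt m\}.$$

For five practical steps, this gives $\Lambda\le31$ for all $m\ge1024$.

### 2.2 Assumptions

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is Lipschitz.

**Assumption 2 (Gaussian oracle).** We have $G_t=\nabla f(W_t)+\Xi_t$. All entries of all $\Xi_t$ are independent $\mathcal N(0,\sigma^2/(b_{\rm mb}mn))$ variables, where $\sigma>0$ and $b_{\rm mb}$ is the batch size.

Unrolling the momentum gives
$$M_t=(1-\beta^2)G_t+(1-\beta)\sum_{j=0}^{t-1}\beta^{t-j+1}G_j. \tag{1}$$
The stationary noise in $M_t$ therefore has mean squared Frobenius norm
$$\sigma_M^2=\frac{(1-\beta)(1+2\beta-2\beta^3)}{1+\beta}\cdot\frac{\sigma^2}{b_{\rm mb}} .$$

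**Assumption 3 (Update map).** The map $q$ is $(A,\Lambda)$-admissible, and $\varepsilon\le\sigma_M$.

**Notation.** Put
$$s=(mn)^{-1/4},\qquad \rho=s\,\sigma_M,\qquad \alpha=ms^2,\qquad \nu=ns^2=1/\alpha,\qquad x_+=\sqrt\alpha+\sqrt\nu .$$
The number $\rho$ is the detection threshold of the momentum noise. Asymptotically, a rank-one signal creates an outlying singular value exactly when its size exceeds $\rho$ (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012).

We measure gradients in units of $\rho$. Let $Z$ have independent $\mathcal N(0,s^2)$ entries, and define
$$\tau(M)=\max\{\|M\|_F,\varepsilon/\rho\},\qquad N(M)=q[M/\tau(M)],\qquad \bar N(G)=\mathbb E\,N(G+Z).$$
Then $D_t=N(M_t/\rho)$, and $\bar N$ is the mean update.

Constants $c,C>0$ depend only on $\kappa$ and $\Lambda$ unless we say otherwise. Constants $C_f$ may depend on all the data except $\eta$, $t$ and $T$.

**Two standard facts.** Let $(\xi_j,p_j)$ and $(\xi_l',p_l')$ be orthonormal eigenpairs of the dilations $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ of two matrices $M$ and $M'$. For odd $\varphi_1,\varphi_2$, expanding in these bases gives
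$$\big\langle\varphi_1[M]-\varphi_1[M'],\varphi_2[M]-\varphi_2[M']\big\rangle=\frac12\sum_{j,l}\big(\varphi_1(\xi_j)-\varphi_1(\xi_l')\big)\big(\varphi_2(\xi_j)-\varphi_2(\xi_l')\big)\langle p_j,p_l'\rangle^2. \tag{2}$$
Hence Lipschitz and strong monotonicity constants pass from $\varphi$ to $M\mapsto\varphi[M]$.

Next, let $\omega(dy)=\frac1{2\pi}\sqrt{4-y^2}\,dy$ on $[-2,2]$, and let $x(y)=\sqrt{\alpha+\nu+y}$. The Marchenko–Pastur law $\mu_{\rm MP}$ of the singular values is the law of $x(y)$ when $y$ has law $\omega(dy)/(\alpha x(y)^2)$. The mean empirical singular-value law of $Z$ is within Kolmogorov distance $Cm^{-1/2}$ of $\mu_{\rm MP}$, including when $m=n$ (Götze & Tikhomirov, 2010). Also, $\mathbb P(\|Z\|_{\rm op}>x_++t)\le e^{-t^2/(2s^2)}$ (Davidson & Szarek, 2001).

## 3 Optimization interpretation

**Main viewpoint.** A gradient direction that is weaker than the noise is not a singular direction of the momentum. It is spread over the whole noise spectrum, so it sees an average of the polynomial. We show that this average increases with the strength of the direction, even though the polynomial does not.

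**The response function.** Let $\chi(x)=q(sx)/x$. For $\theta>0$ put $x_\theta=x(\theta^2+\theta^{-2})$. Define $h(0)=0$ and
$$h(\theta)=\theta\int\frac{\chi(x(y))}{1-y\theta^2+\theta^4}\,\omega(dy)+\theta\,(1-\theta^{-4})_+\,\chi(x_\theta). \tag{3}$$
Lemma 2 will show that $\bar N(G)\approx h[G]$.

The kernel in (3) generates the Chebyshev polynomials $U_j(y/2)$. So for $\theta<1$ we have $h(\theta)=\sum_jc_j\theta^{2j+1}$, where the $c_j$ are the Chebyshev coefficients of $\chi(x(\cdot))$. For NS maps with $sx_+\le1$, this is a finite sum.

**The objective.** Let $\theta_*=1/\sqrt3$. Let $\hat h$ equal $h$ on $[0,\theta_*]$ and continue with slope $h'(\theta_*)$. Put $g=\hat h^{-1}$ and
$$\boxed{\ \Phi(W)=f(W)+\mathcal R(W),\qquad \mathcal R(W)=\frac\rho\lambda\sum_{i=1}^m\int_0^{\lambda\sigma_i(W)}g(u)\,du .\ } \tag{4}$$
The next proposition shows that the inverse exists.

**Proposition 1 (Noise restores monotonicity).** *Let $q$ be admissible.*

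*(i) On $[0,\theta_*]$ we have $A/(4x_+)\le h'\le7\Lambda A$. For $\theta\ge\theta_*$ we have $h(\theta)\ge A\theta_*/x_+$.*

*(ii) The regularizer $\mathcal R$ is $\lambda\rho/(7\Lambda A)$-strongly convex. Its gradient $\nabla\mathcal R(W)=\rho\,g[\lambda W]$ is $(4x_+\lambda\rho/A)$-Lipschitz.*

*Proof.* Since $s\sqrt m=\sqrt\alpha\in[1/x_+,1]$, admissibility gives
$$A/\max\{x,x_+\}\le\chi(x)\le\Lambda A.$$
For $\theta<1$,
$$h'(\theta)=\int\chi(x(y))\,\frac{1+y\theta^2-3\theta^4}{(1-y\theta^2+\theta^4)^2}\,\omega(dy). \tag{5}$$
The numerator equals
$$(1-3\theta^2)(1+\theta^2)+(2+y)\theta^2,$$
which is nonnegative on all of $[-2,2]$ when $\theta\le\theta_*$. For such $\theta$, the fraction in (5) is at most $\frac43(\frac32)^4<7$. On $y\ge0$, a set of $\omega$-measure $\frac12$, it is at least $\frac23(\frac9{10})^2>\frac12$. This proves the bounds on $h'$.

The Stieltjes transform of the semicircle law gives
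$$\int\frac{\omega(dy)}{1-y\theta^2+\theta^4}=\min\{1,\theta^{-4}\}. \tag{6}$$
Thus $h(\theta)/\theta$ is an average of values of $\chi$. It follows that $h(\theta)\ge A\theta/x_+$ for $\theta\le1$, and $h(\theta)\ge A\theta/x_\theta\ge A/x_+$ for $\theta\ge1$.

The gradient formula in (ii) is the differentiation rule for convex functions of singular values (Lewis, 1995). The two moduli follow from (i) and (2). ∎

**Relation to the dynamic regularizer.** Near the origin, $\mathcal R(W)\approx\frac{\lambda\rho}{2h'(0)}\|W\|_F^2$. When $\|M_t\|_F=\sigma_M$, the values $\chi/\rho$ are eigenvalues of the preconditioner $P_t$ of Wang et al. (2026). To first order, then, their regularizer $\frac\lambda2\operatorname{tr}(WP_t^{-1}W^\top)$ becomes static once $P_t$ is replaced by a spectral average. It does not vanish at stationarity, because noise keeps $\|M_t\|_F$ near $\sigma_M$. Their parameter choices send $\lambda\rho$ to zero, which is consistent with their recovery of $f$.

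## 4 Main results

All iterates lie in the ball
$$\mathcal B=\big\{W:\|W\|_{\rm op}\le\max\{\|W_0\|_{\rm op},\ \lambda^{-1}\max q\}\big\}.$$

**Theorem 1 (Nonconvex losses).** *Let Assumptions 1–3 hold. Suppose that, for some $k\ge1$ and all $W\in\mathcal B$,*
$$\|\nabla f(W)\|_{\rm op}\le\rho/\sqrt3,\qquad\|\nabla f(W)\|_F\le\rho\sqrt k .$$
*Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(W_t)\|_F^2\le C_f\Big(\frac1{\eta T}+\eta\Big)+C\rho^2\,\frac{k^2}m .$$
*In particular, $\eta=1/(\lambda\sqrt T)$ gives*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Phi(W_t)\|_F\le C_fT^{-1/4}+C\sqrt{k/m}\cdot\rho\sqrt k .$$

**Discussion: nonconvex losses.**

- ***Finite-size error.*** The last term is the gradient bound $\rho\sqrt k$ multiplied by $C\sqrt{k/m}$. This factor is comparable to the Frobenius signal-to-noise ratio $\rho\sqrt k/\sigma_M$. The gradient may have full rank.
- ***The hypothesis.*** The operator-norm condition is an upper bound on the batch size, since $\rho\propto b_{\rm mb}^{-1/2}$. Neither $\lambda$ nor $\beta$ depends on $T$.
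- ***The target.*** At a stationary point of $\Phi$ we have $\|\nabla f\|_F\ge\lambda\rho\|W\|_F/(7\Lambda A)$. So WD biases the solution even well inside the spectral ball, where the constrained interpretation predicts no effect. Batch size and momentum enter the objective only through $\rho$.

For convex losses, the conditions on the gradient can be replaced by conditions on the solution. Put
$$w_*=\min\Big\{A,\ \inf_{\theta\ge\theta_*}h(\theta)\Big\}\ \ge\ \frac A{\sqrt3\,x_+}.$$

**Theorem 2 (Convex losses, any noise level).** *Let Assumptions 1–3 hold, let $f$ be convex, and let $W_\Phi$ be the unique minimizer of $\Phi$. Suppose that, for some $\gamma\in(0,1)$ and $k\ge1$,*
$$\lambda\|W_\Phi\|_{\rm op}\le(1-\gamma)w_*,\qquad\lambda\|W_\Phi\|_F\le A\sqrt k .$$
*There are $m_0$ and $C$, depending only on $(\kappa,\Lambda,\gamma,k)$, such that for $m\ge m_0$ and every $W_0$,*
$$\mathbb E\|W_T-W_\Phi\|_F^2\le C_f\big(e^{-\eta\lambda T}+\eta\big)+\frac{CA^2}{\lambda^2\sqrt m}.$$

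**Discussion: convex losses.**

- ***Global convergence.*** Gradients along the trajectory may be arbitrarily large, and may pass through every oscillation of the polynomial.
- ***The hypothesis.*** For five practical steps and $m=n\le235{,}000$, we have $w_*>0.17$. If $f$ has a minimizer $W^*$, then $\mathcal R(W_\Phi)\le\mathcal R(W^*)$. So $\lambda\|W^*\|_F\le cA$ implies the hypothesis at every noise level.
- ***Implicit bias.*** The function $\mathcal R/\rho$ does not depend on the noise level. As $\rho\to0$, the point $W_\Phi$ therefore tends to the minimizer of this spectral penalty over $\arg\min f$, when that set is nonempty. The initialization plays no role.

**Scope.** Both theorems use isotropic Gaussian noise. We have not optimized the constants, and we do not claim that the bounds are numerically tight at present layer sizes. If $K$ is fixed and $m\to\infty$, then $h$ becomes linear on bounded sets and $\mathcal R$ becomes a ridge penalty. The finite-size errors are also uniform when $a^K$ is proportional to $\sqrt m$. That is the regime in which NS flattens the noise spectrum and the nonlinearity of $h$ persists.

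## 5 Convergence analysis

Replacing $(q,\eta,\lambda)$ by $(q/A,A\eta,\lambda/A)$ changes neither the iterates nor $\mathcal R$. **From now on, $A=1$.**

### 5.1 Key insight

**Lemma 2 (Mean update).** *Let $\|G\|_F\le\sqrt m$, and put $\delta=(1+\|G\|_F)/\sqrt m$. Then*
$$\|\bar N(G)-h[G]\|_F\le C\sqrt\delta\,(1+\|G\|_F).$$
*If $\|G\|_{\rm op}\le\theta_*$, then $\sqrt\delta$ can be replaced by $\delta$.*

The proof uses rotational equivariance in place of an expansion of $q$. This is why the degree of the polynomial does not appear.

*Proof.* By orthogonal invariance, take $G=[\operatorname{diag}(\theta_1,\dots,\theta_m),0]$ with $\theta_i\ge0$. Write $M=G+Z$ and $S=(MM^\top)^{1/2}$.

**Step 1. Freezing the normalization.** Let $\tilde N(M)=q[sM]=\chi(S)M$. By (2), this map is $\Lambda$-Lipschitz. Since $\varepsilon/\rho\le1/s$,
$$\|N(M)-\tilde N(M)\|_F\le\Lambda|\tau(M)-s^{-1}|\le\Lambda s\,\big|\|M\|_F^2-s^{-2}\big| .$$
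The variable $\|Z\|_F^2$ has mean $s^{-2}$ and variance $2$. So the right side has expectation at most $C\delta(1+\|G\|_F)$, and it suffices to treat $\mathbb E\tilde N(M)$.

Changing the signs of row $i$ and column $i$ together shows that $\mathbb E\tilde N(M)$ is diagonal. Denote its entries by $\tilde h_i$. If $\theta_i=0$, changing the sign of row $i$ alone gives $\tilde h_i=0$. The Lipschitz bound then gives $|\tilde h_i|\le\Lambda\theta_i$ in general. Fix $i$ with $\theta=\theta_i>0$.

**Step 2. Two rotation identities.** Let $J(M)\in\mathbb R^{m\times n}$ and $Q(M)\in\mathbb R^{m\times m}$ be measurable, with polynomial growth. Suppose that $J(MO)=J(M)O$ and $Q(OM)=OQ(M)O^\top$ for orthogonal $O$. Rotate $G$ by $e^{t\Omega}$, where $\Omega$ is skew-symmetric, and differentiate the Gaussian density at $t=0$. This gives
$$\mathbb E[\langle G\Omega,Z\rangle J]=s^2(\mathbb EJ)\Omega,\qquad \mathbb E[\langle\Omega G,Z\rangle Q]=s^2\big(\Omega\,\mathbb EQ-(\mathbb EQ)\Omega\big).$$
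Take $\Omega=e_ie_j^\top-e_je_i^\top$ with $j\ne i$, and read off the $(i,j)$ entries:
$$s^2\,\mathbb EJ_{ii}=\mathbb E[(\theta Z_{ij}-\theta_jZ_{ji})J_{ij}],\qquad s^2\,\mathbb E(Q_{ii}-Q_{jj})=\mathbb E[(\theta Z_{ji}-\theta_jZ_{ij})Q_{ij}].$$
In the first identity, the term with $\theta_j$ is absent when $j>m$. Summing over $j$ and using $Z=M-G$ yields
$$(\nu+\theta^2)\,\mathbb EJ_{ii}=\theta\,\mathbb E(JM^\top)_{ii}+s^2\,\mathbb EJ_{ii}-\mathbb E(JG^\top Z)_{ii}, \tag{7}$$
$$(\alpha+\theta^2)\,\mathbb EQ_{ii}=s^2\,\mathbb E\operatorname{tr}Q+\theta\,\mathbb E(QM)_{ii}-\mathbb E(QGZ^\top)_{ii}. \tag{8}$$
The last terms will be small, because $G^\top Ze_i$ and $GZ^\top e_i$ have $L^2$ norm $s\|G\|_F\le\delta$.

**Step 3. Reduction to a spectral average.** Apply (7) to $J=\tilde N$. Put $G'=G-\theta e_ie_i^\top$. Changing the sign of row $i$ of $Z$ shows that $\mathbb E(\tilde N(G'+Z)G'^\top Z)_{ii}=0$. The Lipschitz bound therefore gives
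$$|\mathbb E(\tilde N(M)G^\top Z)_{ii}|\le\Lambda\theta\delta+\theta\,|\mathbb E[\tilde N(M)_{ii}Z_{ii}]|\le\Lambda\theta(\delta+s^2).$$
Hence
$$(\nu+\theta^2)\tilde h_i=\theta\,\mathbb E(S^2\chi(S))_{ii}+\mathcal O(\theta\delta). \tag{9}$$

Now define
$$D(x)=(\alpha+\theta^2)(\nu+\theta^2)-\theta^2x^2=\theta^2(x_\theta^2-x^2),\qquad\psi(x)=\frac{\chi(x)-\chi(x_\theta)}{D(x)},$$
with $\psi(x_\theta)=0$. Admissibility implies
$$|\chi(x)-\chi(x')|\le2\Lambda|x-x'|/\max\{x,x'\}. \tag{10}$$
Together with $\theta x_\theta\ge1+\theta^2$, this gives
$$|\psi(x)|\le\frac{2\Lambda}{(1+\theta^2)^2},\qquad\theta x|\psi(x)|\le\frac{2\Lambda}{1+\theta^2}. \tag{11}$$

Take $Q=S^2\psi(S)$ and $J=QM$. The vector
$$S^2e_i=\theta^2e_i+\theta Ze_i+GZ^\top e_i+ZZ^\top e_i$$
has $L^2$ norm at most $C(1+\theta^2)$. By (11), both $(\nu+\theta^2)Qe_i$ and $\theta J^\top e_i$ have $L^2$ norm at most $C$. Multiply (8) by $\nu+\theta^2$, substitute (7), and apply the Cauchy–Schwarz inequality to the remainders. The result is
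$$\mathbb E(D(S)Q)_{ii}=(\nu+\theta^2)\,s^2\,\mathbb E\operatorname{tr}Q+\mathcal O(\delta).$$
The left side equals $\mathbb E(S^2\chi(S))_{ii}-(\nu+\theta^2)\chi(x_\theta)$. Combining this with (9),
$$\tilde h_i=\theta\big(\chi(x_\theta)+s^2\,\mathbb E\operatorname{tr}Q+\mathcal O(\delta)\big). \tag{12}$$

**Step 4. Evaluating the trace.** Let $x$ be a uniformly chosen singular value of $M$, and let $x'=x(y')$ have law $\mu_{\rm MP}$. Then
$$s^2\,\mathbb E\operatorname{tr}Q=\alpha\,\mathbb E[x^2\psi(x)],\qquad \alpha\,\mathbb E[x'^2\psi(x')]=\int\psi(x(y))\,\omega(dy).$$
By Mirsky's inequality, the singular-value vectors of $M$ and $Z$ are within Euclidean distance $\|G\|_F$. Combine this with the quantile coupling and the two estimates for $Z$ in Section 2. We obtain a coupling in which
$$\Delta=|x-x'|+|x^2-x'^2|\quad\text{satisfies}\quad\mathbb E\Delta\le C\delta .$$
The identity
$$D(x')\big(\psi(x)-\psi(x')\big)=\chi(x)-\chi(x')+\theta^2(x^2-x'^2)\psi(x),$$
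together with (10), (11) and $x'\le x_+$, gives
$$|x^2\psi(x)-x'^2\psi(x')|\le C\Delta+C\min\{1,\Delta/D(x')\}. \tag{13}$$
Here $D(x')=1-y'\theta^2+\theta^4$. If $\theta\le\theta_*$, then $D(x')\ge4/9$, and (13) has expectation at most $C\delta$. For every $\theta$ we have $D(x')\ge(2-y')/4$ and $\mathbb P(2-y'\le\sqrt\delta)\le C\sqrt\delta$. So the expectation is at most $C\sqrt\delta$ in general.

Finally, (6) gives $\chi(x_\theta)+\int\psi(x(y))\,\omega(dy)=h(\theta)/\theta$. By (12), $|\tilde h_i-h(\theta_i)|$ is at most $C\delta\theta_i$ in the first case and $C\sqrt\delta\,\theta_i$ in general. Sum the squares over $i$. ∎

### 5.2 Convergence proof

We use two more lemmas, proved in Appendix B. The first replaces the update by its mean at constant momentum.

**Lemma 3 (Averaging).** *Let $\mathcal L$ have a Lipschitz gradient, and put $X_t=\nabla f(W_t)/\rho$. Then, with $C_f$ also depending on $\mathcal L$,*
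$$\mathbb E\mathcal L(W_{t+1})\le\mathbb E\mathcal L(W_t)-\eta\,\mathbb E\big\langle\nabla\mathcal L(W_t),\bar N(X_t)+\lambda W_t\big\rangle+C_f\,\eta(\eta+\beta^t).$$

The second compares an arbitrary gradient with one that lies below the threshold.

**Lemma 4 (One-point cocoercivity).** *Let $\|Y\|_{\rm op}\le\theta_*$ and $H=h[Y]$. Suppose that $\|H\|_{\rm op}\le(1-\gamma)w_*$ and $\|H\|_F\le\sqrt k$. There are $c_0,C,m_0>0$, depending only on $(\kappa,\Lambda,\gamma,k)$, such that for $m\ge m_0$ and every $G\in\mathbb R^{m\times n}$,*
$$\langle G-Y,\bar N(G)-H\rangle\ge c_0\|\bar N(G)-H\|_F^2-Cm^{-1/2}.$$

*Proof of Theorem 1.* For $W\in\mathcal B$, put $X=\nabla f(W)/\rho$ and $Y=-g[\lambda W]$. Then
$$\nabla\Phi(W)=\rho(X-Y),\qquad\lambda W=-\hat h[Y],\qquad h[X]=\hat h[X].$$
Lemma 2 gives $\|\bar N(X)-\hat h[X]\|_F\le Ck/\sqrt m$. By Proposition 1 and (2),
$$
\begin{aligned}
\langle X-Y,\bar N(X)+\lambda W\rangle&\ge\frac{\|X-Y\|_F^2}{4x_+}-\frac{Ck}{\sqrt m}\|X-Y\|_F\\
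&\ge\frac{\|X-Y\|_F^2}{8x_+}-\frac{Ck^2}m .
\end{aligned}\tag{14}
$$
Lemma 3 with $\mathcal L=\Phi$ now gives
$$\mathbb E\Phi(W_{t+1})\le\mathbb E\Phi(W_t)-\frac\eta{8x_+\rho}\mathbb E\|\nabla\Phi(W_t)\|_F^2+C\eta\rho\frac{k^2}m+C_f\,\eta(\eta+\beta^t).$$
Sum over $t$, and use that $\Phi$ is bounded on $\mathcal B$. The second claim follows from Jensen's inequality. ∎

*Proof of Theorem 2.* Put $Y=\nabla f(W_\Phi)/\rho=-g[\lambda W_\Phi]$. Since $w_*\le h(\theta_*)$, we have $\|Y\|_{\rm op}\le\theta_*$ and $H=h[Y]=-\lambda W_\Phi$. Thus Lemma 4 applies. Define
$$V(W)=\frac{f(W)-f(W_\Phi)}\rho-\langle Y,W-W_\Phi\rangle,\qquad\mathcal L(W)=V(W)+c_0\lambda\|W-W_\Phi\|_F^2 .$$
Write $X=\nabla f(W)/\rho$, $w=W-W_\Phi$ and $e=\bar N(X)-H$. Then $\bar N(X)+\lambda W=e+\lambda w$. Convexity gives $\langle X-Y,w\rangle\ge V\ge0$. Therefore
$$
\begin{aligned}
\langle\nabla\mathcal L,e+\lambda w\rangle&\ge c_0\|e\|_F^2-Cm^{-1/2}+\lambda V+2c_0\lambda\langle w,e\rangle+2c_0\lambda^2\|w\|_F^2\\
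&\ge\lambda\mathcal L-Cm^{-1/2}.
\end{aligned}
$$
By Lemma 3,
$$\mathbb E\mathcal L(W_{t+1})\le(1-\eta\lambda)\,\mathbb E\mathcal L(W_t)+C\eta m^{-1/2}+C_f\,\eta(\eta+\beta^t).$$
Unroll this recursion and use $\mathcal L\ge c_0\lambda\|w\|_F^2$. ∎

## 6 Sharpness of the threshold

Consider the mean dynamics of Algorithm 1,
$$\dot W=-\bar N(\nabla f(W)/\rho)-\lambda W. \tag{15}$$
Under the hypotheses of Theorem 1, we have $\|\dot W\|_F\le C\|X-Y\|_F+Ck/\sqrt m$. By (14), the long-run average of $\|\dot W\|_F^2$ is then at most $Ck^2/m$. This conclusion fails for every constant larger than $1/\sqrt3$.

**Theorem 3 (Cycles above the threshold).** *Fix $\theta_0>1/\sqrt3$ and the ratio $n/m$. There are $\Lambda,c>0$ with the following property. For every sufficiently large $m$, there are a $(1,\Lambda)$-admissible map $q$ and a bounded loss $f$ with Lipschitz gradient such that*
$$\operatorname{rank}\nabla f\le2\quad\text{and}\quad\|\nabla f\|_{\rm op}\le\theta_0\rho\quad\text{everywhere},$$
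*and (15) has a periodic orbit on which $\|\dot W\|_F\ge c$. In particular, no objective strictly decreases along all nonconstant trajectories.*

*Proof.* **Step 1. A decreasing response.** Choose $\theta_1\in(0,\theta_*)$ and $\theta_2\in(\theta_*,\min\{\theta_0,1\})$. At $\theta_2$, the kernel in (5) is negative for $y$ near $-2$. Let $\phi\ge0$ be a smooth bump, compactly supported in the corresponding open interval of values $x(y)$. Put
$$q(z)=z/s+b\,\phi(z/s).$$
For a large constant $b$, we have $h'(\theta_2)<0<h'(\theta_1)$. The map $q$ is admissible, with $\Lambda$ independent of $m$. For large $m$, the restriction of $h$ to $(0,1)$ is smooth and independent of $m$.

**Step 2. A closed orbit.** We take $f(W)=(\rho/\lambda)f_0(\lambda W_{11},\lambda W_{22})$. First consider the planar system
$$\dot w_i=-h(\partial_if_0(w))-w_i,\qquad i=1,2. \tag{16}$$
Let $g_i$ be the local inverse of $h$ at $\theta_i$. For small $r_1,r_2>0$, set
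$$w(t)=\big(-h(\theta_1)+r_1\cos t,\ -h(\theta_2)+r_2\sin t\big),\qquad v_i(t)=g_i(-w_i-\dot w_i).$$
This ellipse solves (16) if $\nabla f_0(w(t))=v(t)$. Since $\oint g_i(-w_i)\dot w_i\,dt=0$,
$$\oint v_i\dot w_i\,dt=-\frac{\pi r_i^2}{h'(\theta_i)}+o(r_i^2).$$
These two integrals have opposite signs. By continuity, there are arbitrarily small comparable $r_1,r_2$ with $\oint v\cdot dw=0$.

Hence $v-(\theta_1,\theta_2)$ has a primitive along the ellipse, of size $\mathcal O(r_1^2)$. Extend it linearly in the normal direction, with the prescribed normal derivative, and cut it off in a tube of width proportional to $r_1$. The resulting function has gradient $\mathcal O(r_1)$. Add bounded smooth functions of $w_1$ and of $w_2$ that equal $\theta_iw_i$ near the ellipse and have compactly supported derivatives with values in $[0,\theta_i]$. This gives $f_0$ with $\nabla f_0(w(t))=v(t)$ and $\sup|\partial_if_0|<\theta_0$.

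**Step 3. Stability.** Let $d$ be the signed distance to the ellipse and $\mathbf n(t)$ its unit normal. Put
$$j(t)=\sum_ih'(v_i(t))\,\mathbf n_i(t)^2,$$
which is not identically zero. In tubular coordinates, add $\frac12b'j(t)d^2$ to $f_0$, cut off in a tube thin enough to preserve the gradient bound. The orbit is unchanged. The divergence of (16) along it decreases by $b'j(t)^2$. For large $b'$, the integral of the divergence over a period is negative, so the orbit is hyperbolic and attracting.

The orbit therefore lies in a compact annulus on which the vector field has no zero and points strictly inward at the boundary. By sign symmetry, (15) leaves the $(W_{11},W_{22})$ plane invariant. By Lemma 2, its restriction, in the variables $w=\lambda W$ and time $\lambda t$, converges uniformly to (16) as $m\to\infty$. So the annulus keeps both properties for large $m$, with speed bounded below. The Poincaré–Bendixson theorem gives the periodic orbit. ∎

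Theorem 3 is a worst case over admissible maps. A particular polynomial may have an increasing response on a longer interval, which can be read off from (3).

## 7 Conclusion

Under isotropic Gaussian noise and the conditions of Theorem 1 or 2, practical Muon with constant weight decay and constant momentum optimizes the fixed objective (4), up to stepsize and finite-size errors. The convexity of the regularizer comes from the noise, and requires only a positive singular-value map. The guaranteed range ends at exactly $1/\sqrt3$ of the detection threshold. The main open problem is anisotropic or state-dependent noise, for which the identities (7) and (8) no longer close.

## Appendix A. Additional related work

**Regularizers from update maps.** Obtaining a regularizer by inverting a monotone update map is the Lion-$\mathcal K$ construction of Chen et al. (2024, 2025). Wang et al. (2026, Appendix E) carry it out for standard NS with the normalization frozen at each step, and they note that practical NS has no global inverse. Formula (4) is the same construction applied to the mean update, once Proposition 1 has made that update invertible. Li & Tsuchiya (2026) use a smoothed spectral potential for finite NS with a fixed normalization. Wu et al. (2026) study the implicit bias of finite NS without WD.

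**Muon under noise.** The closest computation is due to Xie (2026). It shows that the mean polar update under isotropic Gaussian noise is linear near zero signal, and bounds the cubic remainder. Formula (3) gives the nonlinear response of every admissible map. Paquette et al. (2026) analyze Muon in a high-dimensional model. Do et al. (2026) show that asymmetric noise causes a persistent bias at fixed momentum, so some condition on the noise law is needed for results like ours. Smoothing a nonlinearity by noise is the classical idea of dither (Zames & Shneydor, 1976). Lemma 3 is a standard stochastic approximation argument (Benveniste et al., 1990).

**Random matrices.** For a fixed number of spikes, the spectral measure behind (3) is known (Benaych-Georges & Nadakuditi, 2012; Noiry, 2021). Identities (7) and (8) are of Ward, or Schwinger–Dyson, type. Lemma 2 adds a Frobenius-norm estimate that is uniform in the rank and in the update map. The kernel in (3) also appears in Robertson's (1935) representation of typically real functions.

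## Appendix B. Complete proofs

### Proof of Lemma 1

It suffices to show that
$$q_K(z)\ge0.6\min\{1,a^Kz\}\quad\text{and}\quad|q_K'(z)|\le1.2\,a^K\qquad\text{on }[0,1].$$

Consider the practical polynomial. Wang et al. (2026, Appendix B) show that $q_1$ maps each of $[0,\bar q]$ and $[\underline q,\bar q]$ into itself, where $\underline q=0.6818\ldots$ and $\bar q=1.2023\ldots$. They also show that $p(z^2)\ge1.66$ for $z\le\underline q$.

Let $z_j=q_j(z)$, with $z_0=z$. If $z_K\ge\underline q$, the lower bound holds. Otherwise all $z_j$ lie below $\underline q$, and
$$\sum_{j<K}z_j^2\le\frac{\underline q^2}{1.66^2-1}<0.27 .$$
Since $p(u)\ge a(1-1.39u)$, we get $z_K\ge a^Kz\,(1-1.39\cdot0.27)\ge0.6\,a^Kz$.

Next, $q_1'(z)=3.4445-14.325z^2+10.1575z^4$ is at least $-1.61$ everywhere. It is at most $a$ on $[0,1.18]$ and at most $4$ on $[1.18,\bar q]$. The last interval is mapped into $[0.86,0.95]$, where $|q_1'|\le1.61$. So in the chain rule, every factor above $a$, except possibly the final one, is followed by a factor of size at most $1.61$. As $4\cdot1.61<a^2$, we obtain $|q_K'|\le4a^{K-1}\le1.2\,a^K$.

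For the standard polynomial, $0\le q_1'\le a$ on the invariant interval $[0,1]$, and $[0.68,1]$ is also invariant. The same lower bound follows with $1.37$ in place of $1.66$ and $2/3$ in place of $1.39$. ∎

### Proof of Lemma 3

The map $N$ is bounded and globally Lipschitz, because $\varepsilon>0$. The iterates stay in $\mathcal B$, and $\|W_{t+1}-W_t\|_F\le C_f\eta$.

Extend $(\Xi_j)$ independently to negative indices, and put
$$\rho\,\zeta_t=(1-\beta^2)\Xi_t+(1-\beta)\sum_{j=-\infty}^{t-1}\beta^{t-j+1}\Xi_j .$$
Then $\zeta_t$ has the law of $Z$. By (1) and Assumption 1,
$$\mathbb E\|M_t/\rho-X_t-\zeta_t\|_F\le C_f(\eta+\beta^t).$$
By the descent inequality for $\mathcal L$, it remains to show that $|\mathbb E\,\Gamma(W_t,\zeta_t)|\le C_f\eta$, where
$$\Gamma(W,\zeta)=\big\langle\nabla\mathcal L(W),\,N(\nabla f(W)/\rho+\zeta)-\bar N(\nabla f(W)/\rho)\big\rangle .$$
This function is Lipschitz in $W\in\mathcal B$, uniformly in $\zeta$. Also, $\mathbb E\,\Gamma(W,Z)=0$ for each fixed $W$. Hence
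$$\mathbb E\,\Gamma(W_t,\zeta_t)=\sum_{j=0}^{t-1}\mathbb E\big[\Gamma(W_{t-j},\zeta_t)-\Gamma(W_{t-j-1},\zeta_t)\big].$$
Each difference is bounded by $C_f\eta$.

Let $\zeta_t^{(j)}$ be obtained from $\zeta_t$ by replacing all $\Xi_i$ with $i<t-j$ by independent copies. It is independent of $(W_{t-j},W_{t-j-1})$. So the $j$th term vanishes when $\zeta_t$ is replaced by $\zeta_t^{(j)}$.

Now condition on the replaced variables and their copies. Then $\zeta_t$ and $\zeta_t^{(j)}$ are Gaussian with the same covariance, which is bounded below by the contribution of $\Xi_t$. The expected distance between their means is at most $C_f\beta^j$. The same bound therefore holds for the expected total variation distance between their conditional laws. Thus the $j$th term is at most $C_f\eta\beta^j$ in absolute value. Sum over $j$. ∎

### Proof of Lemma 4

Put
$$\ell=\frac{\|G\|_F+2/s}{\sqrt m}\ \ge\ 2\sqrt\nu .$$
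The variable $\|G+Z\|_F^2/s^2$ is a Poisson mixture of chi-square variables with at least $mn\ge4$ degrees of freedom. This gives $\mathbb E\|G+Z\|_F^{-2}\le\min\{2s^2,\|G\|_F^{-2}\}$. Hence $r=\Lambda\sqrt m/\tau(G+Z)$ satisfies $\mathbb Er^2\le C/\ell^2$. Since
$$\|M/\tau(M)-M'/\tau(M')\|_F\le2\|M-M'\|_F/\tau(M),$$
we obtain, for every $G'$,
$$\|\bar N(G)-\bar N(G')\|_F\le C\|G-G'\|_F/\ell. \tag{17}$$
We split the proof at a radius $r_0$, chosen in Case 2, and take $m_0\ge r_0^2$.

**Case 1: $\|G\|_F\le r_0$.** Let $|\xi|\le r_0$ and $|\xi'|\le\|Y\|_{\rm op}$. Then
$$(\xi-\xi')(h(\xi)-h(\xi'))\ge c(\xi-\xi')^2 ,$$
where $c$ also depends on $r_0$ and $\gamma$. For $|\xi|\le\theta_*$, this is Proposition 1. For $\xi>\theta_*$, it follows from $h(\xi)-h(\xi')\ge\gamma w_*$ and $0<\xi-\xi'\le r_0+1$. The case $\xi<-\theta_*$ is symmetric.

By (2), Lemma 2 and Young's inequality,
$$\langle G-Y,\bar N(G)-H\rangle\ge\tfrac c2\|G-Y\|_F^2-Cm^{-1/2}.$$
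By (17) and Lemma 2 at $Y$, we have $\|\bar N(G)-H\|_F\le C\|G-Y\|_F+Cm^{-1/2}$. The claim follows.

**Case 2: $\|G\|_F>r_0$.** Take $G$ diagonal with entries $\theta_i\ge0$, and let $M=G+Z$. By sign symmetry, $\bar N(G)$ is diagonal, with entries $h_i$. Put
$$P=\langle G,\bar N(G)\rangle,\qquad\mathcal U=\sum_i\min\{\theta_i^2/\ell,\ \theta_i\}.$$
Below, $o(1)$ denotes a quantity that tends to zero as $\min\{r_0,m\}\to\infty$, uniformly in $G$ and $Y$. The constants in this case do not depend on $r_0$.

We have $\|G\|_F/\ell\ge c\min\{r_0,\sqrt m\}$, which we may assume exceeds $1$. The function $u\mapsto\min\{u,\sqrt u\}$ is subadditive. Therefore
$$\mathcal U\ge\|G\|_F,\qquad\ell=o(1)\,\mathcal U. \tag{18}$$

*Step 1. Comparison with a monotone map.* Write the SVD as $M=\sum_jx_ju_jv_j^\top$, and put $t_j=u_j^\top Gv_j$. The density of $M$ with respect to the law of $Z$ is proportional to $\exp(\sum_jx_jt_j/s^2)$. The law of $Z$ is invariant under $u_j\mapsto-u_j$, and $t_j\sinh(x_jt_j/s^2)\ge0$. Thus $\mathbb E[n_jt_j]\ge0$ for every bounded nonnegative function $n_j$ of the singular values.

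Let $\varphi(x)=x/\sqrt{x^2+\ell^2}$. On the event $\|M\|_F\le\ell\sqrt m$, admissibility gives $q(x_j/\tau(M))\ge\varphi(x_j)$. This event depends only on the singular values, and it fails with probability at most $e^{-mn/2}$. Consequently,
$$P\ge\sum_i\theta_i\,\mathbb E\,\varphi[M]_{ii}-\sqrt m\,e^{-mn/2}\|G\|_F. \tag{19}$$

*Step 2. The response of $\varphi$.* Fix $i$, write $\theta=\theta_i$, and let $M'=M-\theta e_ie_i^\top$. By sign symmetry, $\mathbb E\,\varphi[M']_{ii}=0$.

Let $E$ be the dilation of $e_ie_i^\top$. By (2), the difference $\varphi[M]_{ii}-\varphi[M']_{ii}$ equals $\theta$ times an average of the divided differences of $\varphi$ at $(\xi_j,\xi_l')$, with weights $\frac12\langle p_j,Ep_l'\rangle^2$. Each divided difference is at least $\ell^2(\ell^2+\xi_j^2+\xi_l'^2)^{-3/2}$. The weighted average of $\xi_j^2$ is $\frac12(\|Me_i\|^2+\|M^\top e_i\|^2)$, and likewise for $M'$. So the weighted average of $\xi_j^2+\xi_l'^2$ has expectation $\theta^2+\alpha+\nu$.

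Jensen's inequality now gives $\mathbb E\,\varphi[M]_{ii}\ge\theta/(6\ell)$ for $\theta\le\ell$. With $\ell$ held fixed, this expectation is nondecreasing in $\theta$, by (2). Hence
$$\mathbb E\,\varphi[M]_{ii}\ge\tfrac16\min\{\theta/\ell,1\}.$$

For large $\theta$ we need a sharper bound. Let $S=(MM^\top)^{1/2}$. Then $\varphi[M]M^\top\succeq S-\ell I$. The SVD also gives
$$S_{ii}\ge2M_{ii}-\big((M^\top M)^{1/2}\big)_{ii}\ge2M_{ii}-\|Me_i\| .$$
Since $\theta\,\varphi[M]_{ii}\ge(\varphi[M]M^\top)_{ii}-\|Z^\top e_i\|$, taking expectations yields
$$\theta\,\mathbb E\,\varphi[M]_{ii}\ge\theta-\sqrt\alpha-\sqrt\nu-\ell\ge\theta-2\ell .$$
Combining both bounds with (18) and (19),
$$P\ge(1-o(1))\,\mathcal V,\qquad\mathcal V=\sum_i\max\Big\{\theta_i-2\ell,\ \tfrac16\min\{\theta_i^2/\ell,\theta_i\}\Big\}\ge\frac{\mathcal U}6. \tag{20}$$

*Step 3. The size of the mean update.* Suppose that $\theta_i\le\ell$. Sign symmetry and (17) give $|h_i|\le C\theta_i/\ell$. Hence $h_i^2+\theta_i|h_i|\le C\theta_i^2/\ell$.

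For the other indices, use $N(M)N(M)^\top\preceq r\,N(M)M^\top$. Its $(i,i)$ entry and Young's inequality give
$$\|N(M)^\top e_i\|^2/r\le2\theta_iN(M)_{ii}+r\|Z^\top e_i\|^2 .$$
By the Cauchy–Schwarz inequality, $h_i^2\le(\mathbb Er)(2\theta_ih_i+C)$. There are at most $\mathcal U$ such indices. Summing over both groups and using (20),
$$\|\bar N(G)\|_F^2\le C(P+\mathcal U)\le CP. \tag{21}$$

*Step 4. The cross terms.* We have $\langle G,H\rangle=\sum_i\theta_iH_{ii}$, and $|H_{ii}|\le1-\gamma$ because $w_*\le1$. If $\theta_i\ge4\ell/\gamma$, then
$$\theta_iH_{ii}\le(1-\gamma/2)(\theta_i-2\ell).$$
By the Cauchy–Schwarz inequality and (18), the remaining indices contribute at most $\sqrt{4k\ell\,\mathcal U/\gamma}=o(1)\,\mathcal U$. So (20) gives
$$\langle G,H\rangle\le(1-\gamma/2+o(1))P .$$

Finally, $\|Y\|_F\le4x_+\sqrt k$ by Proposition 1, and $1/P=o(1)$ by (18) and (20). Hence (21) gives
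$$\|\bar N(G)-H\|_F^2\le CP,\qquad|\langle Y,\bar N(G)-H\rangle|=o(1)\,P.$$
For $r_0$ and $m_0$ large enough, we conclude that
$$\langle G-Y,\bar N(G)-H\rangle\ge\gamma P/4\ge c_0\|\bar N(G)-H\|_F^2 .\qquad∎$$
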